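\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\conv}{conv}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\QP}{\mathrm{QP}}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Three plus loops: the limits of semidefinite formulations\\ for box-constrained programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take all multilinear monomials on the unit hypercube, together with the epigraphs of $p$ squared variables. The convex hull of this set is known to be a polytope for $p=0$, second-order cone representable for $p=1$, and representable by semidefinite programming (SDP) for $p=2$. We ask whether this sequence continues, and prove that it does not: for $p\ge3$ the hull has no SDP extended formulation of any size. In particular, adding the single monomial $x_1x_2x_3$ to the lifted box-constrained quadratic program in three variables destroys its SDP-representability. We then determine all sparsity patterns for which Khajavirad's RLT-enhanced SDP relaxation is exact, and all those for which some level of the Schm\"udgen hierarchy is exact. In the latter case degree $n+1$ suffices for $n$ variables, which answers a question of Khajavirad.
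\end{abstract}

\section{Introduction}

This paper concerns box-constrained programs whose objective consists of squares and multilinear terms:
\begin{equation}\label{prob}
\min_{x\in[0,1]^V}\quad c_0+\sum_{i\in V}c_ix_i+\sum_{e\in E}c_ex^e+\sum_{\{i,i\}\in L}c_{ii}x_i^2 ,
\qquad\text{where } x^e:=\prod_{i\in e}x_i .
\end{equation}
Here $G=(V,E,L)$ is a hypergraph with $n$ nodes, edges of cardinality at least two, and loop set $L=L^+\cup L^-$. We require $c_{ii}\ge0$ for the \emph{plus loops} in $L^+$ and $c_{ii}\le0$ for the \emph{minus loops} in $L^-$. The nodes with plus loops form the set $V^+$. Following~\cite{DK,Kh}, Problem~\eqref{prob} amounts to linear optimization over
\[
\PP(G):=\conv\Big\{z:\ z_i\in[0,1]\ (i\in V),\ \ z_e=\prod_{i\in e}z_i\ (e\in E),\ \ z_{ii}\ge z_i^2\text{ on }L^+,\ \ z_{ii}\le z_i^2\text{ on }L^-\Big\}.
\]
For a graph this set is written $\QP(G)$. A set is \emph{SDP-representable} if it is a projection of a set defined by finitely many linear matrix inequalities (LMIs).

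The exact formulations for sparse quadratic programs in~\cite{DK,Kh} are assembled from the sets $\PP(G)$ of \emph{complete} hypergraphs, in which every set of at least two nodes is an edge. Let $p=|V^+|$. For $p=0$, the Reformulation-Linearization Technique (RLT) gives a linear description~\cite{SA}. For $p=1$, Dey and Khajavirad~\cite{DK} give a second-order cone formulation. Khajavirad~\cite{Kh} multiplies positive semidefinite matrices by RLT factors to obtain a relaxation for every $p$, and proves that it is exact for $p=2$. For three plus loops, \cite{Kh} treats only graphs, by means of the disjunctive SDP formulation of Anstreicher and Burer~\cite{AB} for
$\QP_3:=\conv\{(x,xx^\top):x\in[0,1]^3\}$.
This suggests the following question.

\begin{quote}
\emph{Is $\PP(G)$ SDP-representable for a complete hypergraph with three plus loops?}
\end{quote}

In the smallest case, the only monomial missing from $\QP_3$ is $x_1x_2x_3$. This monomial is also the auxiliary variable that Anstreicher and Puges~\cite{AP} use to strengthen relaxations of $\QP_3$.

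The known negative results concern higher degree or higher dimension. Scheiderer~\cite{Sc} showed that the convex hull of all monomials of degree at most four over a three-dimensional semialgebraic set with nonempty interior is not SDP-representable, and likewise for degree six in the plane. Bodirsky, Kummer and Thom~\cite{BKT} proved the same for the $5\times5$ copositive cone, which corresponds to degree two on a four-dimensional simplex; see~\cite{Ni} for an extension to symmetric cones.

Let $G^+$ be the hypergraph on $V^+$ whose edges are the sets $e\cap V^+$, $e\in E$, of cardinality at least two. We count a single node and a single edge as stars. Our results are the following.

\begin{itemize}
\item[$(i)$] For a complete hypergraph, $\PP(G)$ is SDP-representable if and only if $p\le2$ (Theorem~\ref{th:main}). The obstruction is an explicit three-parameter family of valid inequalities that no SDP relaxation implies. It also shows that the convex hull of the monomials of degree at most three over any three-dimensional polytope is not SDP-representable (Corollary~\ref{cor:polytope}). We use the general method of~\cite{BKT}; the new ingredient is the cubic of Lemma~\ref{lem:phi}.

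\item[$(ii)$] For an arbitrary hypergraph, the relaxation of~\cite{Kh} is exact if and only if $G^+$ is a graph whose components are stars with at most three leaves (Theorem~\ref{th:D}). Exactness was previously known for components with at most two nodes.

\item[$(iii)$] Some level of the Schm\"udgen hierarchy is exact if and only if $G^+$ is a graph whose components are such stars or triangles, and then degree $n+1$ suffices (Theorem~\ref{th:T}). This answers the question at the end of~\cite{Kh} in the affirmative.
\end{itemize}

The closest earlier work on $(ii)$ and $(iii)$ is that of Burer, Natarajan and Willemsen~\cite{BNW}. They prove that the SDP relaxation with McCormick inequalities is tight for submodular quadratics in three variables, and they give a counterexample on a path with four nodes. Our negative results concern formulations rather than algorithms. For instance, box-constrained quadratic programs on forests are solvable in strongly polynomial time~\cite{DPK}.

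\paragraph{Organization.} Section~\ref{sec:rel} describes the relaxations through cones of polynomials. Section~\ref{sec:sdp} answers the question above. Section~\ref{sec:D} characterizes exactness of the relaxation of~\cite{Kh}, and Section~\ref{sec:T} does the same for the Schm\"udgen hierarchy.

\section{Relaxations and their certificates}\label{sec:rel}

Write $\bar x_i:=1-x_i$ and $f(J_1,J_2):=\prod_{i\in J_1}x_i\prod_{i\in J_2}\bar x_i$. We use three convex cones of polynomials.
\begin{itemize}
\item $\cD=\cD(G)$ is generated by the products $f(J_1,J_2)\ell^2$, where $J_1\cap J_2=\emptyset$ and $\ell$ is an affine function of the variables indexed by $V^+\setminus(J_1\cup J_2)$, together with $x_i\bar x_i$ for $\{i,i\}\in L^-$.
\item $\cT_d$ is generated by the products $f(J_1,J_2)h^2$ of degree at most $d$, where $J_1,J_2\subseteq V$ are arbitrary and $h$ is a polynomial.
\item $\cO_d$ is generated by those generators of $\cT_d$ that have $J_2=\emptyset$.
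\end{itemize}
These cones are closed. Indeed, each is a linear image of a product of cones of positive semidefinite Gram matrices, and a nonzero tuple of such matrices is mapped to a polynomial with positive integral over the hypercube. The cone $\cT_d$ is invariant under permuting variables and under \emph{switching} $x_i$ with $\bar x_i$.

For $\cK\in\{\cD,\cT_d\}$, the \emph{$\cK$-relaxation} is the set of all $z$ for which there is a linear functional $\Lambda$ on $\R[x]$, nonnegative on $\cK$, such that
\[
\Lambda(1)=1,\quad z_i=\Lambda(x_i),\quad z_e=\Lambda(x^e),\quad z_{ii}\ge\Lambda(x_i^2)\text{ on }L^+,\quad z_{ii}\le\Lambda(x_i^2)\text{ on }L^- .
\]
It contains $\PP(G)$, and we call it \emph{exact} if the two sets coincide. The $\cT_d$-relaxation is the Schm\"udgen moment relaxation of degree $d$.

The $\cD$-relaxation is the projection of the RLT-enhanced SDP relaxation of~\cite[Theorem~1]{Kh} with $P=V^+$ and $M=V\setminus V^+$, together with $z_{ii}\le z_i$ on $L^-$. Indeed, the LMIs of that relaxation say that $\Lambda(f(J_1,J_2)\ell^2)\ge0$ whenever $R\subseteq V^+$, the function $\ell$ is affine in $(x_i)_{i\in R}$, and $J_1,J_2$ partition $V\setminus R$. The other generators $f(J_1,J_2)\ell^2$ are sums of these, because $x_i+\bar x_i=1$. Allowing inequalities for $z_{ii}$ changes nothing, since in every generator the coefficient of $x_i^2$ is zero or has the sign of the loop. This choice of $P$ and $M$ is the strongest one in~\cite{Kh}.

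Let $\cN(G)$ be the cone of objective functions in~\eqref{prob} that are nonnegative on $[0,1]^V$. Their linearizations are precisely the valid linear inequalities for $\PP(G)$.

\begin{lemma}\label{lem:dual}
The $\cK$-relaxation is exact if and only if $\cN(G)\subseteq\cK$.
\end{lemma}

\begin{proof}
If $\cN(G)\subseteq\cK$, then every point of the relaxation satisfies all valid inequalities for $\PP(G)$, which is a closed set~\cite{DK}. Conversely, let $g\in\cN(G)\setminus\cK$. As $\cK$ is closed, some $\Lambda$ is nonnegative on $\cK$ and negative at $g$. Adding a small multiple of evaluation at the origin and rescaling gives $\Lambda(1)=1$. The point with coordinates $\Lambda(x_i),\Lambda(x^e),\Lambda(x_i^2)$ then lies in the relaxation and violates a valid inequality.
\end{proof}

A \emph{trace} of $G$ is a hypergraph $H$ on a set $U\subseteq V^+$, with a plus loop at every node, each of whose edges has the form $e\cap U$ for some $e\in E$. Not every such intersection needs to be an edge of $H$.

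\begin{lemma}\label{lem:trace}
Let $H$ be a trace of $G$. If $\PP(G)$ is SDP-representable, then so is $\PP(H)$. If the $\cD$-relaxation or the $\cT_d$-relaxation is exact for $G$, then the same relaxation is exact for $H$.
\end{lemma}

\begin{proof}
Let $F:=\{z\in\PP(G):z_v=1\text{ for all }v\in V\setminus U\}$. Every point of $F$ is a convex combination of generating points of $\PP(G)$ that lie in $F$, and these satisfy $z_e=\prod_{i\in e\cap U}z_i$. Hence $\PP(H)$ is a coordinate projection of $F$, which proves the first claim.

Substituting $x_v=1$ for all $v\notin U$ maps the cone $\cK$ of $G$ into the corresponding cone of $H$. A functional that is feasible for $H$ therefore gives, by composition, one that is feasible for $G$. If the relaxation of $G$ is exact, the moments of the latter functional form a point of $F$. Hence the moments of the former form a point of $\PP(H)$, and increasing the coordinates $z_{ii}$ does not leave $\PP(H)$.
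\end{proof}

\section{SDP-representability with three plus loops}\label{sec:sdp}

Let $H_0$ be the hypergraph on $\{1,2,3\}$ with three plus loops and the edges $\{1,2\}$, $\{1,3\}$, $\{1,2,3\}$. The main result of the paper is the following.

\begin{theorem}\label{th:main}
If $H_0$ is a trace of $G$, then $\PP(G)$ is not SDP-representable. In particular, for a complete hypergraph $G$, the set $\PP(G)$ is SDP-representable if and only if $G$ has at most two plus loops.
\end{theorem}

\subsection{A family of valid inequalities}

The proof rests on the cubic
\[
\varphi(x):=(1-x_1+x_2+x_3)^2-2(1-x_1)x_2x_3 .
\]
The monomial $x_2x_3$ cancels, so $\varphi$ involves only the nodes, loops and edges of $H_0$.

\begin{lemma}\label{lem:phi}
The polynomial $\varphi$ is nonnegative on $\R^3_+$. For no integer $m\ge1$ is $\varphi(u^m,v^m,w^m)$ a sum of squares in $\R[u,v,w]$.
\end{lemma}

The divisibility step in the proof is borrowed from the treatment of the Horn form in~\cite[Example~3.4]{BKT}.

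\begin{proof}
Let $x\ge0$. If $x_1\ge1$, then clearly $\varphi(x)\ge0$. If $x_1\le1$, then
\[
(1-x_1+x_2+x_3)^2\ge(x_2+x_3)^2\ge2x_2x_3\ge2(1-x_1)x_2x_3 .
\]

Suppose that $\varphi(u^m,v^m,w^m)=\|g\|^2$ for a vector $g$ of real polynomials. By squaring the variables we may assume that $m$ is even. With $A:=1-u^m+w^m$, we have
\begin{equation}\label{eq:expand}
\|g\|^2=A^2+\big(2A-2(1-u^m)w^m\big)v^m+v^{2m}.
\end{equation}
The right-hand side has degree $2m$ in the pair $(u,v)$ and degree $2m$ in the pair $(v,w)$. Top-degree parts of squares cannot cancel, so $g$ has degree at most $m$ in each of these pairs. Thus
\[
g=\sum_{k=0}^m a_k(u,w)\,v^k ,
\]
where the entries of $a_k$ have degree at most $m-k$ in $u$ and at most $m-k$ in $w$. In particular, $a_m$ is constant.

Fix a real point $(u,w)$ with $A=0$. By~\eqref{eq:expand}, $\|g\|^2=O(v^m)$ as $v\to0$, so $a_k(u,w)=0$ for all $k<m/2$. The polynomial $A$ has infinitely many real zeros, and it is irreducible by Eisenstein's criterion at $u-1$. Therefore $A$ divides every entry of $a_k$ for $k<m/2$. The degree bounds now give $a_k=0$ for $0<k<m/2$, and $a_0=Ab$ for a constant vector $b$.

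Comparing the coefficients of $v^m$ in~\eqref{eq:expand}, we obtain
\[
\|a_{m/2}\|^2=\kappa\,(1-u^m+w^m)-2(1-u^m)w^m,\qquad\text{where }\kappa:=2-2\,b^\top a_m\in\R .
\]
The right-hand side is thus nonnegative on $\R^2$. The points $(u,w)=(0,0)$ and $(2,0)$ force $\kappa=0$. At $(0,1)$ its value is then $-2$, a contradiction.
\end{proof}

For all $t_1,t_2,t_3>0$, the polynomial $\varphi(t_1x_1,t_2x_2,t_3x_3)$ belongs to $\cN(H_0)$. Hence the inequality
\begin{equation}\label{eq:cuts}
1-2t_1z_1+2t_2z_2+2t_3z_3+\sum_{i=1}^3t_i^2z_{ii}-2t_1t_2z_{12}-2t_1t_3z_{13}+2t_1t_2t_3z_{123}\ge0
\end{equation}
is valid for $\PP(H_0)$.

\subsection{No SDP relaxation implies the family}

We first state what we need from~\cite{BKT}. For a real closed field $R$, let $R[\Q^3]$ be the ring of finite sums $\sum_\alpha c_\alpha x^\alpha$ with $c_\alpha\in R$ and $\alpha\in\Q^3$. Order $\Q^3$ lexicographically so that the unit vectors satisfy $0<e_1<e_2<e_3$. Let $\mathbb H_R$ be the field of Hahn series $\sum_\alpha c_\alpha\epsilon^\alpha$ with coefficients in $R$ and exponents in $\Q^3$. This field is real closed, and $\epsilon^\alpha$ is a positive infinitesimal whenever $\alpha>0$.

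\begin{proposition}[{\cite[Remark~3.2, Theorem~3.7, Theorem~2.13, Remark~2.14]{BKT}}]\label{prop:BKT}
Let $\psi\in\R[x_1,x_2,x_3]$ be such that $\psi(x_1^m,x_2^m,x_3^m)$ is not a sum of squares for any $m\ge1$. Then there are a real closed field $R\supseteq\R$ and an $R$-linear map $T:R[\Q^3]\to R$ with $T(1)=1$ and $T(\psi)<0$ that have the following property. The $R$-linear map
\[
\Phi:\mathbb H_R\to\mathbb H_R,\qquad \sum_\alpha c_\alpha\epsilon^\alpha\mapsto\sum_\alpha T(x^\alpha)\,c_\alpha\epsilon^\alpha,
\]
applied entrywise, sends positive semidefinite matrices of every order to positive semidefinite matrices.
\end{proposition}

In~\cite{BKT} this result is applied to cones of globally nonnegative polynomials. We apply it to bounded domains, by working infinitesimally close to a vertex. Define
\[
\nu(x):=(x_1,\,x_2,\,x_3,\,x_1^2,\,x_2^2,\,x_3^2,\,x_1x_2,\,x_1x_3,\,x_1x_2x_3).
\]

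\begin{proposition}\label{prop:sandwich}
Let $C\subseteq\R^9$ and $\delta>0$. Suppose that
\begin{itemize}
\item[(a)] $\nu(x)\in C$ whenever $0<x_1<\delta$ and $0<x_2,x_3<\delta x_1$;
\item[(b)] every $z\in C$ satisfies~\eqref{eq:cuts} for all $t_1,t_2,t_3>0$.
\end{itemize}
Then $C$ is not SDP-representable.
\end{proposition}

\begin{proof}
Suppose that $C=\{z:\exists y,\ \mathcal A(z,y)\succeq0\}$, where $\mathcal A$ is an affine symmetric matrix function with real coefficients. By Lemma~\ref{lem:phi}, Proposition~\ref{prop:BKT} applies to $\psi=\varphi$ and provides $R$, $T$ and $\Phi$. Written in terms of $\mathcal A$, conditions (a) and (b) are first-order sentences with real parameters. By Tarski's transfer principle, they also hold over $\mathbb H_R$.

Put $\xi_i:=\epsilon^{e_i}$. The elements $\xi_1$, $\xi_2/\xi_1$ and $\xi_3/\xi_1$ are positive infinitesimals. By (a), there is a vector $y$ over $\mathbb H_R$ with $\mathcal A(\nu(\xi),y)\succeq0$. Since $\Phi$ is $\R$-linear and fixes $1$,
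\[
\mathcal A\big(\Phi(\nu(\xi)),\Phi(y)\big)=\Phi\big(\mathcal A(\nu(\xi),y)\big)\succeq0 .
\]
By (b), the point $z:=\Phi(\nu(\xi))$ satisfies~\eqref{eq:cuts} with $t_i=1/\xi_i$. The coordinate of $z$ that corresponds to the monomial $x^\alpha$ is $T(x^\alpha)\epsilon^\alpha$, while $t^\alpha=\epsilon^{-\alpha}$. The left-hand side of~\eqref{eq:cuts} therefore equals $T(\varphi)$, which is negative. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The set $\PP(H_0)$ satisfies (a) and (b) with $\delta=1$, so it is not SDP-representable. The first claim follows from Lemma~\ref{lem:trace}. A complete hypergraph with at least three plus loops has $H_0$ as a trace. With at most two plus loops, SDP-representability is proved in~\cite{SA,DK,Kh}; it also follows from Theorem~\ref{th:D} below.
\end{proof}

Proposition~\ref{prop:sandwich} applies equally to a coordinate projection of
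\[
\conv\big\{(x,\,xx^\top,\,x_1x_2x_3):x\in[0,1]^3\big\}.
\]
This set is therefore not SDP-representable, although deleting its last coordinate gives $\QP_3$ and deleting the three squares gives a simplex. The obstruction is not specific to the cube.

\begin{corollary}\label{cor:polytope}
Let $K\subset\R^3$ be a three-dimensional polytope and let $d\ge1$. Then $\conv\{(x^\alpha)_{1\le|\alpha|\le d}:x\in K\}$ is SDP-representable if and only if $d\le2$.
\end{corollary}

\begin{proof}
For $d\le2$, a formulation is obtained in~\cite{AB} by triangulating $K$. Let $d\ge3$. An affine change of coordinates replaces the hull by an affinely isomorphic set. Choose a vertex of $K$ and an edge through it. As coordinates $x_2,x_3$ take the slacks of the two facets containing the edge, and as $x_1$ take the slack of a third facet through the vertex. Then $K\subseteq\R^3_+$, so the projection $C:=\conv\nu(K)$ of the hull satisfies (b). The slack of any other facet is either positive at the origin or a linear form with positive coefficient of $x_1$. Hence (a) holds for small $\delta$, and Proposition~\ref{prop:sandwich} applies.
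\end{proof}

\section{Exactness of the RLT-enhanced SDP relaxation}\label{sec:D}

By Theorem~\ref{th:main}, no additional LMIs can make the $\cD$-relaxation exact for complete hypergraphs with three plus loops. For sparse hypergraphs, however, the relaxation is exact in more cases than were known. We determine all of them.

\begin{theorem}\label{th:D}
The $\cD$-relaxation of $\PP(G)$ is exact if and only if $G^+$ is a graph and each of its connected components is a star with at most three leaves.
\end{theorem}

\subsection{Stars with at most three leaves}

For a polynomial $q$ that is nonnegative on the hypercube, let $Z(q)$ be its set of zeros there. Let $\cW$ be a linear space of quadratics that contains $1$, and let $\cW_+$ be the cone of its members that are nonnegative on the hypercube. We call a nonzero $q\in\cW_+$ \emph{rigid in $\cW$} if every member of $\cW_+$ that vanishes on $Z(q)$ is a multiple of $q$.

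\begin{lemma}\label{lem:rigid}
Every generator of an extreme ray of $\cW_+$ is a limit of rigid polynomials. Consequently, a closed convex cone that contains all rigid polynomials contains $\cW_+$.
\end{lemma}

\begin{proof}
The cone $\cW_+$ is closed and pointed. By Straszewicz's theorem~\cite[Theorem~18.6]{Ro}, applied to a compact base, it suffices to show that a generator $q$ of an exposed ray is rigid. The evaluations at points of the hypercube form a compact set of functionals that take the value $1$ at $1$. They therefore generate a closed cone, which is the dual cone of $\cW_+$. So a functional that exposes the ray of $q$ is a positive combination of finitely many evaluations, necessarily at points of $Z(q)$. It vanishes on every member of $\cW_+$ that vanishes on $Z(q)$.
\end{proof}

A quadratic is \emph{submodular} if its \emph{mixed} coefficients, those of $x_ix_j$ with $i\ne j$, are nonpositive. Such a quadratic satisfies $q(u)+q(v)\ge q(u\wedge v)+q(u\vee v)$ for all real vectors $u,v$, where $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. If it is also nonnegative on the hypercube, then $Z(q)$ is closed under $\wedge$ and $\vee$; see~\cite{To}.

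We repeatedly use the following fact. If a quadratic has a local minimum of value zero on an affine subspace, then it is nonnegative, and a sum of squares of affine functions, on that whole subspace.

\begin{lemma}\label{lem:lattice}
If $q$ is submodular and rigid in the space of all quadratics, then $q\in\cT_2$.
\end{lemma}

\begin{proof}
If some $x_i\bar x_j$ vanishes on $Z(q)$, where $i=j$ is allowed, then $q$ is a multiple of it. Otherwise, for all $i,j$ choose a zero $u^{ij}$ with $u^{ij}_i>0$ and $u^{ij}_j<1$. Then $\bigwedge_j\bigvee_iu^{ij}$ is a zero in the interior of the hypercube, so $q$ is a sum of squares.
\end{proof}

Part (a) of the next proposition is due to~\cite{BNW}. We include it because the induction for part (b) proves it along the way.

\begin{proposition}\label{prop:star}
Let $0\le k\le3$. The cone $\cT_2$ contains
\begin{itemize}
\item[(a)] every submodular quadratic in $x_1,\dots,x_k$ that is nonnegative on $[0,1]^k$;
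\item[(b)] every quadratic in $x_0,\dots,x_k$ that is nonnegative on $[0,1]^{k+1}$ and whose mixed terms all involve $x_0$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (a) is trivial for $k=0$. We prove two implications.

\emph{Part (a) for $k$ implies part (b) for $k$.} Let $\cW$ be the space of quadratics whose mixed terms all involve $x_0$. By Lemma~\ref{lem:rigid}, it suffices to consider a $q$ that is rigid in $\cW$. After switching some of $x_1,\dots,x_k$, it is submodular. The products $x_0\bar x_i$ and $\bar x_0x_i$, $0\le i\le k$, lie in $\cW\cap\cT_2$. If one of them vanishes on $Z(q)$, we are done, so assume that none does.

For each $i$, choose a zero at which $x_0\bar x_i>0$, and let $u$ be the coordinatewise minimum of these zeros. Then $q(u)=0$, $u_0>0$, and $u_i<1$ for all $0\le i\le k$. Let $v\in\R\times[0,1]^k$ with $v_0<0$. Since $u\vee v$ lies in the hypercube, submodularity gives $q(v)\ge q(u\wedge v)$. The point $u\wedge v$ differs from $u$ only in coordinates with $0<u_i<1$. So $u$ is a local minimum of $q$ on the line through these two points, and hence $q(u\wedge v)\ge0$. Switching all variables handles $v_0>1$ in the same way. Thus $q\ge0$ on $\R\times[0,1]^k$.

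Write $q=\alpha x_0^2-x_0\mu+r$. Here $\mu$ is affine in $x_1,\dots,x_k$ with nonnegative coefficients on the variables, and $r$ is a quadratic in $x_1,\dots,x_k$ without mixed terms. By the previous paragraph, $\alpha\ge0$. If $\alpha=0$, then $\mu=0$ and part (a) applies to $q=r$. If $\alpha>0$, then
\[
q=\alpha\Big(x_0-\frac{\mu}{2\alpha}\Big)^2+\Big(r-\frac{\mu^2}{4\alpha}\Big).
\]
The second summand is submodular and nonnegative on $[0,1]^k$, so part (a) applies to it.

\emph{For $1\le k\le3$, part (b) for $k-1$ implies part (a) for $k$.} Let $q$ generate an extreme ray of the cone of nonnegative submodular quadratics. If $k=1$ or some mixed coefficient is zero, then, as $k\le3$, all mixed terms share a variable, and part (b) applies. Otherwise all quadratics near $q$ are submodular, so $q$ is also extreme among all nonnegative quadratics. By Lemma~\ref{lem:rigid}, it is a limit of rigid submodular quadratics. By Lemma~\ref{lem:lattice}, it lies in the closed cone $\cT_2$.
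\end{proof}

The cone $\cT_2$ contains $x_i\bar x_i$ for $i\in V^+$, whereas $\cD$ does not. The next lemma removes these terms.

\begin{lemma}\label{lem:interp}
Let $q\in\cT_2$ involve only variables indexed by $V^+$, and suppose that the coefficients of its squares are nonnegative. Then $q\in\cD$.
\end{lemma}

\begin{proof}
Setting the other variables to zero in a certificate for $q$, we can write
\[
q=\sigma+\sum_{i\in V^+}\delta_ix_i\bar x_i+r,
\]
where $\sigma\in\cD$ is a sum of squares of affine functions, $\delta_i\ge0$, and $r\in\cD$ is multilinear. By assumption, the coefficient $\sigma_{ii}$ of $x_i^2$ in $\sigma$ is at least $\delta_i$. Hence $\delta_i=\theta_i\sigma_{ii}$ for some $\theta_i\in[0,1]$.

Define $B_ig:=\bar x_i\,g|_{x_i=0}+x_i\,g|_{x_i=1}$. This operator maps every generator of $\cD$ into $\cD$. For a quadratic $g$ with coefficient $g_{ii}$ on $x_i^2$, we have $B_ig=g+g_{ii}x_i\bar x_i$. Applying the operators $(1-\theta_i)I+\theta_iB_i$ to $\sigma$ one after another shows that $\sigma+\sum_i\delta_ix_i\bar x_i\in\cD$.
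\end{proof}

The nodes without plus loops are handled by conditioning, as in~\cite{SA,DK,Kh}.

\begin{lemma}\label{lem:cond}
Suppose that $G^+$ is a graph, and let $M:=V\setminus V^+$. Every $g\in\cN(G)$ is a nonnegative combination of the terms $x_i\bar x_i$, $\{i,i\}\in L^-$, and of products $f(J,M\setminus J)\,q$ with $J\subseteq M$. Here each $q$ is a quadratic that is nonnegative on the hypercube, has nonnegative coefficients on its squares, and involves the variables of at most one component of $G^+$.
\end{lemma}

\begin{proof}
The polynomial $g':=g-\sum_{\{i,i\}\in L^-}|c_{ii}|x_i\bar x_i$ is affine in each variable indexed by $M$, and it agrees with $g$ when these variables are binary. Hence $g'=\sum_{J\subseteq M}f(J,M\setminus J)\,g_J$, where $g_J$ is obtained from $g$ by fixing $x_v=1$ on $J$ and $x_v=0$ on $M\setminus J$. Each $g_J$ is nonnegative on $[0,1]^{V^+}$, and it is a constant plus a sum of quadratics, one for each component of $G^+$. Shift each of these quadratics so that its minimum is zero. The remaining constant is then $\min g_J\ge0$.
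\end{proof}

\subsection{Obstructions}

Three small hypergraphs defeat every level of the Schm\"udgen hierarchy. The proof uses the standard device of rescaling near a vertex.

\begin{proposition}\label{prop:obst}
Let $H$ be a path with four nodes, a star with four leaves, or a single edge with three nodes, in each case with a plus loop at every node. Then the $\cT_d$-relaxation of $\PP(H)$ is not exact for any $d$.
\end{proposition}

\begin{proof}
We first find a polynomial $g\in\cN(H)$ that is nonnegative on the whole orthant and lies in no $\cO_d$. The top-degree parts of the generators of $\cO_d$ are nonnegative on the orthant and cannot cancel. So it suffices to exclude $d=\deg g$.

Recall that a symmetric matrix is \emph{copositive} if its quadratic form is nonnegative on the orthant, and \emph{SPN} if it is the sum of a positive semidefinite matrix and an entrywise nonnegative one. There is a copositive matrix that is not SPN and whose graph is a path with four nodes plus a node $0$ adjacent to all of them~\cite[Lemma~7.1]{SM}. There is another whose graph consists of four triangles with a common edge~\cite{Dr}, that is, a star with four leaves plus a node $0$ adjacent to all five nodes. For either matrix $A$, let $g:=(1,x)A(1,x)^\top$. Then $g\in\cN(H)$ is nonnegative on the orthant, and $g\in\cO_2$ would make $A$ SPN.

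For the edge $\{1,2,3\}$, let
\[
g:=\sum_{i=1}^3(x_i-1)^2-\tfrac14+2x_1x_2x_3 .
\]
This polynomial is nonnegative on the orthant, because either some $x_i\le\frac12$ or $2x_1x_2x_3\ge\frac14$. Suppose that $g\in\cO_3$. Then $g=r+\sum_ix_i\sigma_i+\lambda x_1x_2x_3$, where $r\in\cO_2$, $\lambda\ge0$, and each $\sigma_i$ is a sum of squares of affine functions. Let $\sigma_i'$ be the quadratic part of $\sigma_i$. Comparing cubic parts gives $0\le x_i\sigma_i'\le2x_1x_2x_3$ on the orthant. The positive semidefinite form $\sigma'_i$ thus vanishes on two coordinate planes, so it is zero. Hence $\lambda=2$, and $g-2x_1x_2x_3$ is nonnegative on the orthant. This fails at $(1,1,1)$.

Now fix $d$. Choose a functional $\Lambda$ that is nonnegative on $\cO_d$ and negative at $g$. After adding a small multiple of integration over the hypercube, we may assume that $\Lambda$ is positive on all nonzero members of $\cO_d$. For $\varepsilon>0$, define $\Lambda_\varepsilon(h):=\Lambda(h(\varepsilon x))$. For a generator of $\cT_d$,
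\[
\Lambda_\varepsilon\big(f(J_1,J_2)h^2\big)=\varepsilon^{|J_1|}\,\Lambda\Big(x^{J_1}\prod_{j\in J_2}(1-\varepsilon x_j)\;\tilde h^2\Big),\qquad\text{where }\tilde h(x):=h(\varepsilon x).
\]
The last factor is a quadratic form in $\tilde h$ on the polynomials of degree at most $(d-|J_1|-|J_2|)/2$. It is positive definite at $\varepsilon=0$, and hence for small $\varepsilon$. There are finitely many pairs $J_1,J_2$, so $\Lambda_\varepsilon$ is nonnegative on $\cT_d$ for small $\varepsilon$. However, $g(x/\varepsilon)\in\cN(H)$ and $\Lambda_\varepsilon(g(x/\varepsilon))=\Lambda(g)<0$. Lemma~\ref{lem:dual} completes the proof.
\end{proof}

The triangle behaves differently. For $h,d_1,d_2,d_3,k\ge0$, put $\ell:=h-d_1x_1-d_2x_2+d_3x_3$ and $D:=d_1+d_2-h$, and consider
\begin{equation}\label{eq:family}
q=\ell^2+2kd_3\,x_3(1-x_1-x_2)+k(2D+k)\,x_1x_2 .
\end{equation}
The extended triangle inequalities of~\cite{AP} are special cases. We recall seeing this family, and its use as a counterexample for the $\cD$-relaxation, in informal notes for which we have no reference, and we claim no priority for either. Expanding both sides verifies the identity
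\begin{equation}\label{eq:cubic}
q=\bar x_1\ell^2+x_1(\ell-kx_2)^2+2kd_3\,\bar x_1\bar x_2x_3+2kd_1\,x_1\bar x_1x_2+k(2d_2+k)\,x_1x_2\bar x_2 .
\end{equation}
Thus $q\in\cT_3$, and in particular $q$ is nonnegative on the cube.

\begin{example}\label{ex:tri}
Let $H$ be a triangle with three plus loops. The choice $(h,d_1,d_2,d_3,k)=(1,2,2,5,1)$ gives
\[
q^*=(1-2x_1-2x_2+5x_3)^2+10x_3(1-x_1-x_2)+7x_1x_2\in\cN(H).
\]
We have $q^*(0)=1$, and $q^*$ vanishes at
\[
(\tfrac12,0,0),\quad(0,\tfrac12,0),\quad(1,0,\tfrac15),\quad(0,1,\tfrac15),\quad(1,1,\tfrac45).
\]
The first four points span the plane $\ell=0$, and the fifth lies off it.

Suppose that $q^*\in\cD$. Then some generator $f(J_1,J_2)\lambda^2$ of $\cD$ is positive at the origin and vanishes at all five points. Positivity gives $J_1=\emptyset$ and $\lambda(0)\ne0$. The factor $f(\emptyset,J_2)$ is positive at the first two points, so $\lambda$ vanishes there and must involve both $x_1$ and $x_2$. Hence $J_2\subseteq\{3\}$. The factor is then positive at all five points, so the affine function $\lambda$ vanishes at all of them. This forces $\lambda=0$, a contradiction. By Lemma~\ref{lem:dual}, the $\cD$-relaxation is not exact for $H$. $\diamond$
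\end{example}

\begin{proof}[Proof of Theorem~\ref{th:D}]
Suppose that the condition holds. By Proposition~\ref{prop:star} and Lemma~\ref{lem:interp}, each quadratic $q$ in Lemma~\ref{lem:cond} is a sum of generators of $\cD$ that involve only variables indexed by $V^+$. Multiplying these by $f(J,M\setminus J)$ again gives generators of $\cD$. Hence $\cN(G)\subseteq\cD$, and the relaxation is exact.

Suppose that the condition fails. A connected graph that contains no path with four nodes is a star or a triangle. So $G$ has a trace that is a triangle or one of the three hypergraphs of Proposition~\ref{prop:obst}. The $\cD$-relaxation is not exact for this trace, by Example~\ref{ex:tri} in the first case and because $\cD\subseteq\cT_{n+1}$ in the second. By Lemma~\ref{lem:trace}, it is not exact for $G$.
\end{proof}

Theorems~5 and~7 of~\cite{Kh} construct exact and polynomial-size formulations for $\QP(G)$ by applying the $\cD$-relaxation to each component of $G^+$ together with its neighbors. By Theorem~\ref{th:D}, these constructions remain exact, with LMIs of order at most five, when the components are stars with at most three leaves. They are exact for no other graph.

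\section{Exactness of the Schm\"udgen hierarchy}\label{sec:T}

Khajavirad~\cite[Section~5]{Kh} asks whether the $\cT_{n+1}$-relaxation is exact for a graph $G$ when all components of $G^+$ have at most three nodes. The next theorem contains a positive answer, and it shows that higher degrees never make the relaxation exact for further hypergraphs.

\begin{theorem}\label{th:T}
For a hypergraph $G$ with $n$ nodes, the following are equivalent:
\begin{itemize}
\item[(i)] the $\cT_{n+1}$-relaxation of $\PP(G)$ is exact;
\item[(ii)] the $\cT_d$-relaxation of $\PP(G)$ is exact for some $d$;
\item[(iii)] $G^+$ is a graph, and each of its components is a triangle or a star with at most three leaves.
\end{itemize}
\end{theorem}

Only the triangle remains to be treated.

\begin{proposition}\label{prop:cube}
Every quadratic that is nonnegative on $[0,1]^3$ belongs to $\cT_3$.
\end{proposition}

\begin{proof}
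Suppose not. By Lemma~\ref{lem:rigid}, some $q\notin\cT_3$ is rigid in the space of all quadratics. Let $Z:=Z(q)$, and let $Q=(q_{ij})$ be the symmetric matrix of the quadratic part of $q$. Rigidity gives:
\begin{equation}\label{star}
\text{no nonzero quadratic in $\cT_3$ vanishes on $Z$.}\tag{$*$}
\end{equation}
In particular, $Z$ is not covered by two facets of the cube. It also contains no interior point, since $q$ is not a sum of squares.

\emph{Step 1: all zeros lie on edges of the cube.} Suppose that $q$ has a zero in the relative interior of a facet $F$, say $x_3=0$. Then $q\ge0$ on the plane of $F$. So the homogenization $\hat q$ is nonnegative on the hyperplane $x_3=0$ of $\R^4$. Let $v,w\in Z\setminus F$, and let $\beta$ be the value of the symmetric bilinear form of $\hat q$ at the pair $(1,v),(1,w)$. Then
\[
0\le\hat q\big(w_3(1,v)-v_3(1,w)\big)=-2v_3w_3\beta,\qquad 0\le q\big(sv+(1-s)w\big)=2s(1-s)\beta\quad(0\le s\le1).
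\]
Hence $\beta=0$, and the segment between $v$ and $w$ lies in $Z$. So $Z\setminus F$ is a convex subset of the boundary of the cube, and therefore lies in one facet. This contradicts~\eqref{star}.

\emph{Step 2: the signs of $Q$.} If $q_{12}q_{13}q_{23}\le0$, then switching makes $q$ submodular, which contradicts Lemma~\ref{lem:lattice}. So after switching we have $q_{ij}>0$ for all $i\ne j$. Moreover $q_{ii}\ge0$, since otherwise $x_i\bar x_i$ vanishes on $Z$.

Let $v\le u$ be distinct zeros. As $q\ge0$ on the segment between them, $(u-v)^\top Q(u-v)\le0$. By the signs of $Q$, we conclude:
\begin{equation}\label{starstar}
\text{$u$ and $v$ differ in one coordinate only, and $q$ vanishes on the line through them.}\tag{$**$}
\end{equation}

\emph{Step 3: five zeros.} If $(1,1,1)\in Z$, then $\bar x_1\bar x_2$ vanishes on $Z$ by~\eqref{starstar}. Hence $(1,1,1)\notin Z$. Likewise $(0,0,0)\notin Z$.

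The polynomial $x_1x_2x_3+\bar x_1\bar x_2\bar x_3$ is a quadratic in $\cT_3$, so it is positive at some zero $u$. Switching all three variables preserves $Q$, so we may assume that all coordinates of $u$ are positive. By Step~1, after a permutation $u=(1,1,c)$ with $0<c<1$. Each axis-parallel line through $u$ contains $(1,1,1)$ or a relative interior point of a facet. So $q$ vanishes identically on none of these lines. It follows that $q_{33}>0$ and, by~\eqref{starstar}, that no zero has $x_3=0$.

Now switch $x_3$. Then $(1,1,c_3)\in Z$ for some $0<c_3<1$, no zero has $x_3=1$, and
\[
q=q_{33}\big(x_3-\mu(x_1,x_2)\big)^2+r(x_1,x_2),
\]
where $\mu$ is affine and strictly increasing in both variables. Minimizing over $x_3$ shows that every zero satisfies $x_3=\max\{\mu(x_1,x_2),0\}$. If $\mu(0,0)\ge0$, then $(x_3-\mu)^2$ vanishes on $Z$. Hence $\mu(0,0)<0$.

By~\eqref{star}, some zero has $\bar x_1x_3>0$. It lies on an edge and satisfies $0<x_3=\mu<1$, so it equals $(0,1,c_2)$ with $0<c_2<1$. Symmetrically, there is a zero $(1,0,c_1)$ with $0<c_1<1$. Thus $\mu>0$ at all points of $[0,1]^2$ with $x_1=1$ or $x_2=1$.

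Again by~\eqref{star}, some zero has $x_1\bar x_1>0$. It lies on an edge, so it has $x_3=0$ and hence $\mu\le0$. It therefore equals $(a,0,0)$ with $0<a<1$. Symmetrically, there is a zero $(0,b,0)$ with $0<b<1$.

\emph{Step 4: the five zeros determine $q$.} Each of them lies in the relative interior of an edge, and so is a double zero of $q$ along that edge. Put $d_i:=\sqrt{q_{ii}}$ and $h:=\sqrt{q(0)}$. Comparing the values of $q$ at the shared vertices $(0,0,0)$, $(1,0,0)$ and $(0,1,0)$ gives
\[
h=d_1a=d_2b,\qquad d_3c_1=d_1-h,\qquad d_3c_2=d_2-h .
\]
Define $\ell$ and $D$ as in~\eqref{eq:family}, and note that $D\ge0$. The quadratic $q-\ell^2$ vanishes on the four lines $(s,0,0)$, $(0,s,0)$, $(1,0,s)$ and $(0,1,s)$. The first two show that it equals $\delta x_1x_2$ plus $x_3$ times an affine function. The last two show that this function is a multiple of $1-x_1-x_2$. Thus
\[
q=\ell^2+\gamma\,x_3(1-x_1-x_2)+\delta\,x_1x_2 .
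\]
Put $k:=d_3c_3-D$. Along the fifth edge we have $q(1,1,s)=(d_3s-D-k)^2$, which gives $\gamma=2kd_3$ and $\delta=k(2D+k)$. Evaluating $q$ at $(a/2,b/2,0)$, where $\ell=0$, shows that $\delta\ge0$. Since $2D+k=D+d_3c_3>0$, we obtain $k\ge0$. So $q$ has the form~\eqref{eq:family}, and $q\in\cT_3$ by~\eqref{eq:cubic}. This is a contradiction.
\end{proof}

Degree three is the least possible: by Lemma~\ref{lem:interp}, the polynomial $q^*$ of Example~\ref{ex:tri} is not in $\cT_2$.

\begin{proof}[Proof of Theorem~\ref{th:T}]
Clearly (i) implies (ii). If (iii) fails, then one of the three hypergraphs of Proposition~\ref{prop:obst} is a trace of $G$, and (ii) fails by Lemma~\ref{lem:trace}.

Assume (iii). If no component of $G^+$ is a triangle, then $\cN(G)\subseteq\cD\subseteq\cT_{n+1}$ by Theorem~\ref{th:D} and Lemma~\ref{lem:dual}. Otherwise $M=V\setminus V^+$ has at most $n-3$ nodes. By Propositions~\ref{prop:star} and~\ref{prop:cube}, each quadratic $q$ in Lemma~\ref{lem:cond} has a certificate in $\cT_3$ that involves only variables indexed by $V^+$. Hence $\cN(G)\subseteq\cT_{|M|+3}\subseteq\cT_{n+1}$. In both cases (i) follows from Lemma~\ref{lem:dual}.
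\end{proof}

Among the hypergraphs on three nodes with three plus loops, the results above decide SDP-representability in all but two cases, up to relabeling. These are the edge $\{1,2,3\}$ alone, and this edge together with $\{1,2\}$. By Theorem~\ref{th:T}, no level of the Schm\"udgen hierarchy is exact for either. We do not know whether they admit some other SDP extended formulation.

\end{document}
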